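\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question}{Q}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Cov}{\textnormal{Cov}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\LS}{c_{\textnormal{LS}}}
\newcommand{\diff}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}

\title[Limits of covariance estimation via Langevin schemes]{On the limits of covariance estimation via linear Langevin-type schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
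We ask how far Nakakita's guarantees for covariance estimation by the unadjusted Langevin algorithm (ULA) can be improved by redesigning the algorithm. We allow every non-redundant scheme whose iterates are prescribed linear combinations of earlier gradients and Gaussian vectors, and every positive semi-definite quadratic estimator. Potentials are $\alpha$-convex with condition number $\kappa\ge4$. Suppose that the expectation of the estimator must stay below $K/\alpha$ on even potentials in all dimensions, where $K\ge2$; ULA has this property with $K=2$. Then the optimal number of iterates for root mean square error $\epsilon/\alpha$, $\epsilon\le1/10$, on $d$-dimensional Gaussian targets is of exact order $d\epsilon^{-2}\max\{\sqrt{\kappa},\kappa/\log K\}$. Identical parallel chains that keep only their last iterates need a further factor $\log(1/\epsilon)$. We also construct, in each dimension, one potential on which every scheme with full-rank noise attains the worst-case log-Sobolev constant of its trajectory. The order $\kappa/\alpha$ achieved by ULA is optimal among such schemes that have small bias on Gaussian targets and retain a fixed fraction of their iterates.
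\end{abstract}

\maketitle

\section{Introduction}
The covariance matrix of a distribution $\pi\propto e^{-f}$ on $\R^d$ is usually estimated from the output of a Markov chain. Let $\calF_d$ be the set of potentials $f\in\mathcal{C}^2(\R^d)$ with $\alpha I\preceq\nabla^2f\preceq\beta I$ whose minimizer is the origin. Throughout, $\kappa=\beta/\alpha\ge4$. Started at the minimizer, the unadjusted Langevin algorithm (ULA) is
\begin{equation*}
X_0=0,\qquad X_i=X_{i-1}-\eta\nabla f(X_{i-1})+\sqrt{2\eta}\,Z_i,
\end{equation*}
where $0<\eta<1/\beta$ and the $Z_i$ are independent standard Gaussian vectors.

\citet{nakakita} obtains three results for this chain. First, the joint law of its iterates has log-Sobolev constant at most $2/(\alpha^2\eta)$, however long the run. Second, the sample covariance of $n$ iterates concentrates at rate $\alpha^{-1}\sqrt{d/(\alpha\eta n)}$. For step sizes of order $1/\beta$, these two quantities are of order
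\begin{equation}\label{eq:rates}
\frac{\kappa}{\alpha}\qquad\text{and}\qquad\frac1\alpha\sqrt{\frac{\kappa d}{n}}.
\end{equation}
Third, the resulting complexity bound is smaller by a logarithmic factor than the bound for embarrassingly parallel ULA, which keeps the last iterates of independent chains. A Gaussian example in that paper shows that the first result is tight for ULA itself. The third compares two upper bounds.

\subsection{Problem setting}
Momentum and step-size schedules often replace $\kappa$ by $\sqrt\kappa$, so one may hope to improve \eqref{eq:rates} by changing the recursion. We treat such changes together. A \emph{linear scheme} of length $N$ is
\begin{equation}\label{eq:scheme}
X_i=-\sum_{j<i}B_{ij}\nabla f(X_j)+\sum_{k=1}^MC_{ik}Z_k,\qquad i=1,\ldots,N,
\end{equation}
where $B\in\R^{N\times N}$ is strictly lower triangular, $C\in\R^{N\times M}$, and both are deterministic and independent of $f$. The same coefficients can be run in any dimension. Examples are ULA with any step-size schedule, splitting schemes for kinetic Langevin dynamics, unadjusted Hamiltonian Monte Carlo with prescribed integration times, and independent copies of these. A \emph{quadratic estimator} is
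\begin{equation}\label{eq:estimator}
\hat\Sigma=\sum_a\Big(\sum_iW_{ai}X_i\Big)\Big(\sum_iW_{ai}X_i\Big)^{\top}
\end{equation}
for a deterministic real matrix $W$ with $N$ columns. This covers the sample covariance with any burn-in, thinning or nonnegative weights. The total sample complexity is $N$.

\begin{question}
Can a linear scheme improve on \eqref{eq:rates}, and at what price? Is the logarithmic loss of the embarrassingly parallel approach unavoidable?
\end{question}

\subsection{Main contributions}
Our answers hold for schemes that satisfy a mild non-redundancy condition (Assumption~\ref{asmp}).
\begin{itemize}
\item \textbf{Exact log-Sobolev constants.} In each dimension, a single smooth potential is the worst case for all schemes with full-rank noise. On it, the bound obtained from the Lipschitz constant of the map from noise to trajectory is an equality (Theorem~\ref{thm:exact}). If the sample covariance of $n$ of the $N$ iterates has small bias on two Gaussian targets, this constant is at least $(n/N)\kappa/(18\alpha)$ (Theorem~\ref{thm:lsi}).

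\item \textbf{The price of acceleration.} Call an estimator $K$-bounded if $\|\E\hat\Sigma\|\le K/\alpha$ for all even potentials in all dimensions. For $K\in[2,\infty]$ and $\epsilon\le1/10$, the optimal sample complexity of $K$-bounded estimators with root mean square error $\epsilon/\alpha$ on Gaussian targets is of order
\[
\frac{d}{\epsilon^2}\max\Big\{\sqrt\kappa,\frac{\kappa}{\log K}\Big\}
\]
(Theorem~\ref{thm:main}). Gaining a large factor $q$ over the sample size given by \eqref{eq:rates} therefore costs an expectation exponentially large in $q$ on some target, and $q$ is at most of order $\sqrt\kappa$.

\item \textbf{Necessity of a logarithmic loss.} In the same setting, every embarrassingly parallel scheme loses at least a further factor of order $\log(1/\epsilon)$. For $K=2$ this is the exact gap to the best single chain (Theorem~\ref{thm:parallel}).
\end{itemize}
The lower bounds apply in particular to estimators that are accurate on all of $\calF_d$. The matching upper bounds are for Gaussian targets only; we do not determine the extra cost of discretization bias on other targets. Metropolis corrections and random or adaptive coefficients lie outside \eqref{eq:scheme}.

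\subsection{Literature review}
\subsubsection*{Guarantees for Langevin algorithms}
\citet{kook} study covariance estimation by chains that preserve $\pi$, and \citet{pedrotti} bound the Wasserstein bias of ULA optimally in $\eta$ and $d$. Functional inequalities for trajectories of contractive dynamics were studied by \citet{djellout}. The easy half of Theorem~\ref{thm:exact} is the argument of \citet[Proposition 4]{nakakita}. The converse uses a small-noise limit, in the spirit of \citet{stromme}.

\subsubsection*{Obstructions to acceleration}
\citet{lessard} and \citet{goujaud} exhibit cycles of the heavy-ball method. \citet{bourabee} and \citet{sharma} rule out accelerated convergence for Strang splittings and for samplers with heavy-ball structure. \citet{monmarche} determines when kinetic Langevin dynamics contracts under synchronous coupling. These results concern particular recursions, whereas \eqref{eq:scheme} allows arbitrary memory and time dependence. \citet{chewi} bound the number of queries needed to draw one Gaussian sample, and \citet{mohammadi} relate speed to noise amplification for momentum methods on quadratics. The closest construction to ours is that of \citet{attia}, who make Nesterov's method unstable by prescribing Hessians along its deterministic trajectory. We have to prescribe them along a random trajectory of an arbitrary scheme.

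\subsubsection*{Polynomial methods}
We use biased Fourier expansions on the discrete cube \citep{odonnell} and classical potential theory \citep{ransford}. Trade-offs between the degree and the coefficient size of a scalar polynomial appear in \citet{servedio}. Our optimal scheme combines Chebyshev polynomials of monomials with averaging over integration times \citep{rhmc} and multilevel allocation \citep{giles}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_4$ for the operator, Frobenius and Schatten-4 norms. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. Put $\mu=(\alpha+\beta)/2$ and $r=(\beta-\alpha)/2$. The matrices $B,C,W$ act blockwise on sequences of vectors.

\subsection{Paper organization}
Section~\ref{sec:lsi} treats log-Sobolev constants and Section~\ref{sec:complexity} treats sample complexity. The theorems are proved in Appendix~\ref{app}.

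\section{Log-Sobolev constants of trajectories}\label{sec:lsi}
\subsection{Setup}
\begin{definition}
For a random vector $X$, let $\LS(X)$ be the least $c$ such that
\[
\E[g^2\log g^2]-\E[g^2]\log\E[g^2]\le2c\,\E|\nabla g|^2
\]
for all smooth $g=g(X)$ for which the left-hand side is finite.
\end{definition}

For $f(x)=\lambda|x|^2/2$, the trajectory is $X=\Phi_\lambda Z$ and $\E\hat\Sigma=s(\lambda)I$, where
\[
\Phi_\lambda=(I+\lambda B)^{-1}C,\qquad\Psi_\lambda=W\Phi_\lambda,\qquad s(\lambda)=\operatorname{tr}(\Psi_\lambda\Psi_\lambda^\top).
\]
All three are polynomials in $\lambda$, because $B$ is nilpotent.

\begin{assumption}[Non-redundancy]\label{asmp}
As polynomials in $\lambda$, the rows of $\Phi_\lambda$ are nonzero and pairwise distinct up to sign.
\end{assumption}

This only excludes iterates that, on all Gaussian targets, vanish or repeat another iterate up to sign. It holds if $C$ has rank $N$. It also holds if the first row of $C$ and all $B_{i,i-1}$ are nonzero, since row $i$ then has degree $i-1$. It is preserved when independent schemes are combined.

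\subsection{Exact constant and lower bound}
\begin{theorem}\label{thm:exact}
For every $d\ge1$ there is a smooth $f_\star\in\calF_d$ with the following property. For every linear scheme with $\operatorname{rank}C=N$, the constant $\LS(X_1,\ldots,X_N)$ is maximized over $\calF_d$ at $f_\star$, where it equals
\begin{equation}\label{eq:exact}
\max_H\big\|(I+BH)^{-1}C\big\|^2.
\end{equation}
The maximum is over $H=\operatorname{diag}(H_1,\ldots,H_N)$ with symmetric blocks $\alpha I_d\preceq H_i\preceq\beta I_d$.
\end{theorem}

\begin{theorem}\label{thm:lsi}
Suppose that Assumption~\ref{asmp} holds. Let $\hat\Sigma$ be the sample covariance of $(X_i)_{i\in J}$, where $|J|=n$, and assume $|s(\lambda)-1/\lambda|\le1/(10\alpha)$ for $\lambda\in\{\alpha,2\alpha\}$. Then each of the following is at least $\dfrac nN\cdot\dfrac{\kappa}{18\alpha}$:
\begin{enumerate}
\item[(a)] $\LS(X_1,\ldots,X_N)$ for $f=f_\star$ in any dimension, provided that $\operatorname{rank}C=N$;
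\item[(b)] the supremum of $\|\Cov((X_i)_{i\in J})\|$ over all $d$ and all even $f\in\calF_d$.
\end{enumerate}
\end{theorem}

\subsection{Technical remarks on Theorem~\ref{thm:lsi}}
ULA with $\eta=1/(2\beta)$ and $n=N$ large meets the hypothesis and has constant at most $4\kappa/\alpha$. It is thus optimal up to an absolute factor. The norm of the joint covariance matrix in (b) bounds the Poincar\'e and log-Sobolev constants from below. Hence a dimension-free bound cannot be improved by discarding a fixed fraction of the run as burn-in, or by settling for a Poincar\'e inequality.

Gaussian examples alone cannot give these bounds. Take $\kappa\ge6$, $\rho=1-\kappa^{-1/2}$, and
\[
X_i=X_{i-1}+\rho(X_{i-1}-X_{i-2})-\nabla f(X_{i-1})/\beta+\sqrt{2(1-\rho)/\beta}\,Z_i .
\]
At curvature $\lambda$, the stationary variance is within $1/(2\beta)$ of $1/\lambda$. With $t=1-\cos\omega$, the spectral density is
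\[
\frac{2(1-\rho)/\beta}{((1+\rho)t-\lambda/\beta)^2+t(2-t)/\kappa}.
\]
The denominator is at least $1/(4\kappa^2)$: if its first term is smaller, then $1/(4\kappa)\le t\le1$. So this scheme has $\LS\le8\sqrt\kappa/\alpha$ on every Gaussian target.

\section{Sample complexity for covariance estimation}\label{sec:complexity}
\subsection{The optimal linear scheme}
\begin{definition}
A scheme with a quadratic estimator is \emph{$\epsilon$-accurate in dimension $d$} if $\E\|\hat\Sigma-\Cov(\pi)\|^2\le\epsilon^2/\alpha^2$ for all quadratic $f\in\calF_d$. It is \emph{$K$-bounded} if $\|\E\hat\Sigma\|\le K/\alpha$ for every $d'\ge1$ and every even $f\in\calF_{d'}$.
\end{definition}

Since $\|\Cov(\pi)\|\le1/\alpha$, boundedness asks only for the right order of magnitude, and $K=\infty$ imposes nothing. The sample covariance of ULA is $2$-bounded for every step size, burn-in and run length, in both the single-chain and parallel versions. Indeed, for even $f$ each iterate is an odd $\sqrt{2/\alpha}$-Lipschitz function of the noise, so the Gaussian Poincar\'e inequality gives $\E X_iX_i^\top\preceq(2/\alpha)I$. Define
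\[
\tau_K=\max\{\sqrt\kappa,\ \kappa/\log K\}.
\]

\begin{theorem}\label{thm:main}
Let $d\ge1$, $0<\epsilon\le1/10$ and $K\in[2,\infty]$. Among linear schemes satisfying Assumption~\ref{asmp}, the least length that admits a $K$-bounded quadratic estimator which is $\epsilon$-accurate in dimension $d$ satisfies
\[
N\asymp\frac{\tau_K\,d}{\epsilon^2}.
\]
\end{theorem}

The coefficients may depend on $\alpha,\beta,d,\epsilon,K$. For $K=2$, the theorem says that the second rate in \eqref{eq:rates} cannot be improved. Allowing $K$ to be any fixed power of $\kappa$ saves only a factor of order $\log\kappa$. For finite $K$, the proof uses boundedness in dimensions $d'$ much larger than $d$. Without that hypothesis, our lower bound is $\sqrt\kappa\,d/\epsilon^2$.

\subsection{Comparison with embarrassingly parallel schemes}
Call a scheme and estimator \emph{embarrassingly parallel} if the scheme consists of $n$ independent copies of one linear scheme of length $L$, and the estimator uses only the last iterate of each copy. Then $N=nL$. For upper bounds we use the chain of \citet{leimkuhler} with $\eta=1/\beta$:
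\begin{equation}\label{eq:lm}
X_0=Z_0=0,\qquad X_i=X_{i-1}-\eta\nabla f(X_{i-1})+\sqrt{\eta/2}\,(Z_i+Z_{i-1}).
\end{equation}

\begin{theorem}\label{thm:parallel}
Let $d,\epsilon,K$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Every embarrassingly parallel scheme that satisfies Assumption~\ref{asmp}, is $K$-bounded, and is $\epsilon$-accurate in dimension $d$ has
\[
n\gtrsim d/\epsilon^2\qquad\text{and}\qquad L\gtrsim\tau_K\log(1/\epsilon).
\]
\item[(b)] The sample covariance of \eqref{eq:lm} is $2$-bounded. It is $\epsilon$-accurate in dimension $d$ with $N\lesssim\kappa d\epsilon^{-2}$ as a single chain, and with $N\lesssim\kappa d\epsilon^{-2}\log(1/\epsilon)$ in the embarrassingly parallel version.
\end{enumerate}
\end{theorem}

Thus no choice of the underlying linear chain removes the factor $\log(1/\epsilon)$ on Gaussian targets, while no factor $\log d$ is needed there. Independence itself is not the cause of the loss. The optimal scheme of Appendix~\ref{app:upper} also consists of independent runs, but their lengths differ and each contributes several vectors.

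\appendix
\section{Proofs}\label{app}
Rescaling space, we assume $\alpha=1$. Then $\beta=\kappa$, and we write $b=\kappa-1$.

\subsection{Preliminaries}
We use two classical facts \citep{ransford}. The first is the Bernstein--Walsh inequality. For a polynomial $P$ and $x\in\bbC$,
\begin{equation}\label{eq:bw}
|P(x)|\le\exp\big(2\sqrt{|x|/b}\,\deg P\big)\max_{[0,b]}|P|.
\end{equation}
Here we have used that the Green function $g$ of $\bbC\setminus[0,b]$ satisfies $\cosh g(x)=(|x|+|x-b|)/b\le1+2|x|/b$.

The second is the two-constants theorem. Let $u$ be subharmonic near the closed upper half-disc of radius $a$, with $u\le M_0$ on the diameter and $u\le M_1$ on the arc. Then
\begin{equation}\label{eq:two}
u(y)\le(1-\omega)M_0+\omega M_1,\qquad0\le\omega\le\frac4\pi\arctan\frac{|y|}a\le\frac{2|y|}a,
\end{equation}
where $\omega$ is the harmonic measure of the arc seen from $y$.

\begin{lemma}[Cut-off]\label{lem:cut}
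For $\delta>0$ there is a smooth radial $\chi_\delta:\R^d\to[0,1]$, equal to $1$ near $0$ and to $0$ outside the unit ball, with the following property. If $\psi(0)=0$, $\nabla\psi(0)=0$ and $\|\nabla^2\psi\|\le A$, then $\|\nabla^2(\chi_\delta(\cdot/a)\psi)\|\le(1+\delta)A$ for all $a>0$.
\end{lemma}
\begin{proof}
Let $\varphi$ increase smoothly from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$, and put $\chi_\delta(x)=\varphi(-\gamma\log|x|)$. For small $\gamma>0$, both $|x||\nabla\chi_\delta|$ and $|x|^2\|\nabla^2\chi_\delta\|$ are at most $\delta/3$. These bounds are scale invariant. Apply the product rule with $|\psi|\le A|x|^2/2$ and $|\nabla\psi|\le A|x|$.
\end{proof}

\begin{lemma}[Complex averaging]\label{lem:avg}
For $w\in\bbC$ there is a bounded complex random variable $\xi$ with $\E\xi=0$ and $\E|\xi|^2\le1$ such that every nonzero polynomial $P$ satisfies
\[
\log|P(w)|\le\E\log|P(\xi)|+2|w|^2\deg P.
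\]
\end{lemma}
\begin{proof}
If $w=0$, take $\xi=0$. Otherwise put $a=|w|$, and let $\xi_0$ be rotation invariant with $\Pr(|\xi_0|>t)=a/(a+t)$. By Jensen's formula, for $\zeta\ne0$,
\[
\E\log|\xi_0-\zeta|=\E\log\max\{|\xi_0|,|\zeta|\}=\log|\zeta|+\int_{|\zeta|}^\infty\frac{a\,\diff t}{t(a+t)}=\log(a+|\zeta|).
\]
This extends to $\zeta=0$, and the right-hand side is at least $\log|w-\zeta|$. Obtain $\xi$ by truncating the modulus of $\xi_0$ at $1/(2a)$. Then $\E|\xi|^2=\int_0^{1/(2a)}2ta(a+t)^{-1}\diff t\le1$. The truncation lowers the displayed expectation by at most $\E\log^+(2a|\xi_0|)=\log(1+2a^2)\le2a^2$. Sum over the roots $\zeta$ of $P$.
\end{proof}

\begin{lemma}[Gaussian targets]\label{lem:gauss}
\textnormal{(a)} If an estimator is $\epsilon$-accurate in dimension $d$, then $|s(\lambda)-1/\lambda|\le\epsilon$ and $\|\Psi_\lambda\|_4^4\le\epsilon^2/d$ for all $\lambda\in[1,\kappa]$.

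\textnormal{(b)} There is an absolute $c_0>0$ such that an estimator is $\epsilon$-accurate in dimension $d$, for $\epsilon\le1$, whenever $0\le1/\lambda-s(\lambda)\le\epsilon/2$ and $\|\Psi_\lambda\|^2\le c_0\epsilon^2/d$ on $[1,\kappa]$.
\end{lemma}
\begin{proof}
(a) For $f=\lambda|x|^2/2$, the estimator has the law of $\sum_k\sigma_k^2Z_kZ_k^\top$, where the $\sigma_k$ are the singular values of $\Psi_\lambda$. Hence
\[
\epsilon^2\ge d^{-1}\E\|\hat\Sigma-I/\lambda\|_F^2=(s(\lambda)-1/\lambda)^2+(d+1)\|\Psi_\lambda\|_4^4.
\]

(b) Rotate so that $f=\sum_j\lambda_jx_j^2/2$. Then $\E\hat\Sigma=\operatorname{diag}(s(\lambda_j))$, so the bias is at most $\epsilon/2$. For a unit vector $u$, we have $u^\top\hat\Sigma u=|G|^2$, where $G$ is centred Gaussian with covariance $S=\sum_ju_j^2\Psi_{\lambda_j}\Psi_{\lambda_j}^\top$. Here $\operatorname{tr}S\le1$ and $\|S\|\le w:=c_0\epsilon^2/d$. By \citet[Lemma 1]{laurent},
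\[
\Pr\big(\big||G|^2-\operatorname{tr}S\big|>2\|S\|_F\sqrt t+2\|S\|t\big)\le2e^{-t}.
\]
Since $\|S\|_F^2\le w$, a union bound over a $1/4$-net of the sphere with at most $9^d$ points gives $\E\|\hat\Sigma-\E\hat\Sigma\|^2\lesssim wd+w^2d^2$. This is at most $\epsilon^2/4$ for small $c_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
The Jacobian of $Z\mapsto X$ is $(I+BH)^{-1}C$ with $H_i=\nabla^2f(X_i)$. The Gaussian log-Sobolev inequality therefore bounds $\LS$ by \eqref{eq:exact} for every $f\in\calF_d$. We construct a potential for which the reverse inequality holds.

(Step 1: The potential) Consider all finite sums
\[
\psi(x)=\frac12\sum_i\chi_\delta\Big(\frac{x-x_i}a\Big)(x-x_i)^\top M_i(x-x_i)
\]
with rational data, where the closed balls of radius $a$ about the $x_i$ are disjoint and avoid $0$, and the $M_i$ are symmetric with $(1+\delta)\|M_i\|\le r$. List them as $\psi_1,\psi_2,\ldots$, each infinitely often. Choose $R_k\to\infty$ so fast that the functions $R_k^2\psi_k(\cdot/R_k)$ are supported in disjoint annuli tending to infinity. By Lemma~\ref{lem:cut},
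\[
f_\star(x)=\frac\mu2|x|^2+\sum_kR_k^2\psi_k(x/R_k)
\]
is a smooth element of $\calF_d$.

Let $x_1,\ldots,x_N$ be distinct nonzero points and let $\|H_i-\mu I\|<r$. Fix small rational $a,\delta$, and take a subsequence along which the data of $\psi_k$ have these $a,\delta$ and converge to $(x_i,H_i-\mu I)_{i\le N}$. Along it, whenever $y_k\to x_i$,
\begin{equation}\label{eq:blow}
R_k^{-1}\nabla f_\star(R_ky_k)\to\mu x_i,\qquad\nabla^2f_\star(R_ky_k)\to H_i.
\end{equation}

(Step 2: Test functions) Fix $\theta\in(\R^d)^N$ such that the components $x_i$ of $x=(I+\mu B)^{-1}CC^\top\theta$ are distinct and nonzero. Such $\theta$ are dense, because $CC^\top$ is invertible. Put
\[
F(X)=\sum_i\Big\langle\theta_i,X_i+\sum_{j<i}B_{ij}\nabla f_\star(X_j)\Big\rangle,\qquad g^2=\exp\big(RF-R^2|C^\top\theta|^2/2\big).
\]
Along the scheme, $F(X)=\langle C^\top\theta,Z\rangle$. So $g^2$ is the density that shifts $Z$ by $RC^\top\theta$, and its entropy is $R^2|C^\top\theta|^2/2$. Let $X^R$ be the trajectory driven by $Z+RC^\top\theta$. The log-Sobolev inequality for $g$ reads
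\[
|C^\top\theta|^2\le\LS\cdot\E|\nabla F(X^R)|^2.
\]
By \eqref{eq:blow} and induction on $i$, we have $X_i^{R_k}/R_k\to x_i$ along the subsequence. Hence $\nabla F(X^{R_k})\to(I+BH)^\top\theta$. Since $\nabla F$ is bounded,
\[
|C^\top\theta|^2\le\LS\cdot|(I+BH)^\top\theta|^2.
\]
By continuity this holds for all $\theta$ and all $H$ in \eqref{eq:exact}. Substituting $\theta=(I+BH)^{-\top}v$ finishes the proof.\qed

\subsection{Simulating time-dependent curvature}
Let $\calE_d$ be the set of even $f\in\calF_d$ with $\sup_x\|\nabla^2f(x)-\mu I\|<r$. For a given scheme, write $i\sim j$ if $X_i$ and $X_j$ have the same law for every $d$ and every $f\in\calE_d$. List the equivalence classes as $I_1,\ldots,I_T$, in increasing order of their least elements, and let $t(i)$ be the index of the class of $i$.

In high dimension, a potential can recognize the class of an iterate from auxiliary coordinates and choose its curvature accordingly.

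\begin{lemma}[Simulation]\label{lem:sim}
Let $g_1,\ldots,g_T\in\calE_1$, and define scalar iterates by
\[
Y_i=-\sum_{j<i}B_{ij}\,g_{t(j)}'(Y_j)+\sum_kC_{ik}Z_k.
\]
There is a sequence of potentials in $\bigcup_d\calE_d$ along which the joint law of the last coordinates of $X_1,\ldots,X_N$ converges in total variation to the law of $Y$. In particular, $Y_i$ and $Y_j$ have the same law if $i\sim j$.
\end{lemma}
\begin{proof}
Taking a direct sum over pairs of classes gives one $V\in\calE_p$ under which iterates from different classes have different laws. These laws are symmetric, and a real vector space is not a finite union of proper subspaces. So there is an even $\varphi\in\mathcal C_c^\infty(\R^p)$ whose expectations $m_1,\ldots,m_T$ under these laws are distinct. Choose smooth $\zeta_t:\R\to[0,1]$ with disjoint compact supports and $\zeta_t=1$ near $m_t$. Put
\[
\psi_t(y)=\chi_\delta(y/a)\big(g_t(y)-g_t(0)-\mu y^2/2\big).
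\]
For small $\delta$, Lemma~\ref{lem:cut} gives $\sup|\psi_t''|<r$ for all $a>0$. On $(\R^p)^D\times\R$ define
\[
f(u,y)=\sum_{l=1}^DV(u_l)+\frac\mu2y^2+\sum_t\zeta_t(S(u))\psi_t(y),\qquad S(u)=\frac1D\sum_{l=1}^D\varphi(u_l).
\]
We have $|\nabla S|=O(D^{-1/2})$ and $\|\nabla^2S\|=O(D^{-1})$ uniformly. For fixed $a$, the Hessian of $f$ is therefore within $O(D^{-1/2})$ of the block-diagonal matrix with blocks $\nabla^2V(u_l)$ and $\mu+\sum_t\zeta_t\psi_t''$. Hence $f\in\calE_{pD+1}$ for large $D$.

Let $U$ be the trajectory for the potential $\sum_lV(u_l)$, driven by the first $pD$ noise coordinates, and drive $Y$ by the last one. Consider the event that, for all $i$, $\zeta_{t(i)}=1$ near $S(U_i)$ and $\chi_\delta=1$ near $Y_i/a$. On it, $(U,Y)$ solves \eqref{eq:scheme} for $f$, and so equals its trajectory. By the law of large numbers, the probability of this event tends to one as $D\to\infty$ and then $a\to\infty$.
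\end{proof}

\begin{lemma}[The classes are ordered]\label{lem:order}
Under Assumption~\ref{asmp}, $B_{jk}\ne0$ implies $t(k)<t(j)$.
\end{lemma}
\begin{proof}
Fix $j$ and $t\ge t(j)$. We show that $B_{jk}=0$ for $k\in I_t$. Choose $\lambda\in(1,\kappa)$ such that the scalar Gaussian iterates $U=\Phi_\lambda Z$ are nonzero and pairwise distinct up to sign. This excludes only finitely many $\lambda$. For $\omega>0$ and small $\gamma$, apply Lemma~\ref{lem:sim} with $g_t'(y)=\lambda y+\gamma\sin\omega y$, and with derivative $\lambda y$ for the other classes. With the strictly lower triangular matrix $G=(I+\lambda B)^{-1}B$,
\[
Y_i=U_i-\gamma\sum_{k\in I_t}G_{ik}\sin\omega Y_k.
\]
For $i=\min I_{t(j)}$ the sum vanishes, since no element of $I_t$ precedes $i$. Hence $\E Y_j^2=\E U_i^2$ does not depend on $\gamma$.

Expand $Y_j$ to second order in $\gamma$; the remainder is uniformly $O(|\gamma|^3)$. The coefficient of $\gamma^2$ in $\E Y_j^2$ must vanish:
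\[
\E\Big(\sum_{k\in I_t}G_{jk}\sin\omega U_k\Big)^2+2\omega\sum_{k,l\in I_t,\ l<k}G_{jk}G_{kl}\,\E[U_j\cos\omega U_k\sin\omega U_l]=0.
\]
The variables $U_k$ and $U_k\pm U_l$, $k\ne l$, have positive variance. As $\omega\to\infty$, the first term therefore tends to $\frac12\sum_{k\in I_t}G_{jk}^2$, and the second is $O(\omega^2e^{-c\omega^2})$ for some $c>0$. So for $k\in I_t$ the polynomial $G_{jk}$ vanishes at infinitely many $\lambda$. Its value at $\lambda=0$ is $B_{jk}$.
\end{proof}

For $h\in\bbC^T$, put $D_h=\operatorname{diag}(h_{t(i)})_{i\le N}$, $\Phi(h)=(I+BD_h)^{-1}C$ and $\Psi(h)=W\Phi(h)$. Thus $\Psi(\lambda,\ldots,\lambda)=\Psi_\lambda$.

\begin{proposition}\label{prop:cube}
Under Assumption~\ref{asmp}, $\Psi(h)$ is affine in each $h_t$, and $\operatorname{rank}\partial_t\Psi(h)\le|I_t|$. If the estimator is $K$-bounded, then $\|\Psi(h)\|_F^2\le K$ on $[1,\kappa]^T$.
\end{proposition}
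\begin{proof}
By Lemma~\ref{lem:order}, no monomial of $\Phi(h)=\sum_k(-BD_h)^kC$ repeats a variable. The derivative $\partial_t\Phi=-(I+BD_h)^{-1}B(\partial_tD_h)\Phi$ has rank at most $|I_t|$. For $h\in(1,\kappa)^T$, apply Lemma~\ref{lem:sim} with $g_t(y)=h_ty^2/2$. The last diagonal entry of $\hat\Sigma$ converges in law to $|\Psi(h)Z|^2$, so Fatou's lemma gives $\|\Psi(h)\|_F^2\le K$. The closed cube follows by continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lsi}}
Let $\Gamma^2$ be the quantity in (a) or (b). For the sample covariance, $W$ is supported on the columns in $J$ and $\|W\|^2\le1/n$. In case (b), Lemma~\ref{lem:sim} and Fatou's lemma bound the covariance of $((\Phi(h)Z)_i)_{i\in J}$ by $\Gamma^2I$. Hence
\[
\|\Psi(h)\|\le\Gamma/\sqrt n\qquad(h\in[1,\kappa]^T).
\]
In case (a), use the singletons $\{1\},\ldots,\{N\}$ in place of the classes. The algebraic part of Proposition~\ref{prop:cube} still holds, and Theorem~\ref{thm:exact} gives the same bound.

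Since $\Psi$ is affine in $h_t$, comparing $h_t=1$ with $h_t=\kappa$ gives $\|\partial_t\Psi\|\le2\Gamma/(b\sqrt n)$. The rank bound then yields, for $\lambda\in[1,\kappa]$,
\[
|s'(\lambda)|=2\Big|\sum_t\operatorname{tr}(\Psi^\top\partial_t\Psi)\Big|\le2\sum_t|I_t|\,\|\Psi\|\,\|\partial_t\Psi\|\le\frac{4N\Gamma^2}{bn}.
\]
By hypothesis $s(1)-s(2)\ge3/10$. Thus $\Gamma^2\ge3bn/(40N)\ge\kappa n/(18N)$.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}
Let $\Delta=\Psi_2-\Psi_1$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Lemma~\ref{lem:gauss}(a) gives
\begin{equation}\label{eq:delta}
\|\Delta\|_F\ge\sqrt{0.9}-\sqrt{0.6}>\frac16,\qquad\|\Delta\|_4^4\le\frac{16\epsilon^2}d.
\end{equation}
We show that $O(N/\tau_K)$ singular values carry half of $\|\Delta\|_F^2$.

(Step 1: A determinant) Fix $p\le\operatorname{rank}\Delta$. Let the columns of $U$ and $V$ be the first $p$ left and right singular vectors of $\Delta$, and put
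\[
P(h)=\det\big(U^\top(\Psi(h)-\Psi_1)V\big),\qquad P_0(x)=P(1+x,\ldots,1+x),
\]
\[
u(x)=\frac1p\log|P_0(x)|+\frac12\log p.
\]
By Proposition~\ref{prop:cube}, $P$ has degree at most $|I_t|$ in $h_t$, so $\deg P_0\le N$. Moreover, $P_0$ vanishes to order at least $p$ at $0$, and $u(1)\ge\log(\sqrt p\,\sigma_p)$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\sqrt p\,|P(h)|^{1/p}\le\|\Psi(h)-\Psi_1\|_F.
\end{equation}
Since $s\le1.1$ on $[1,\kappa]$, we get $u\le\log3$ on $[0,b]$. By \eqref{eq:bw},
\begin{equation}\label{eq:u1}
u(x)\le\log3+\frac{2N}p\sqrt{|x|/b}\qquad(x\in\bbC).
\end{equation}

(Step 2: Growth under $K$-boundedness) Let $K<\infty$ and $\ell=\log(4K)\asymp\log K$. For $0<R\le b/2$, put $\lambda=1+R$ and $\nu^2=R(b-R)$, and expand
\begin{equation}\label{eq:fourier}
\Psi(h)=\sum_{S\subset\{1,\ldots,T\}}A_S\prod_{t\in S}\frac{h_t-\lambda}\nu.
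\end{equation}
Independent variables $h_t\in\{1,\kappa\}$ with mean $\lambda$ have variance $\nu^2$, which makes these monomials orthonormal. Proposition~\ref{prop:cube} therefore gives
\begin{equation}\label{eq:parseval}
\sum_S\|A_S\|_F^2\le K.
\end{equation}
For $|x|\le R$, write $1+x=\lambda+\nu w$, so that $|w|^2\le8R/b$. Let $\xi_1,\ldots,\xi_T$ be independent copies of the variable of Lemma~\ref{lem:avg}, and put $\tilde h_t=\lambda+\nu\xi_t$. Orthogonality and \eqref{eq:parseval} give $\E\|\Psi(\tilde h)\|_F^2\le K$, and hence $\E\|\Psi(\tilde h)-\Psi_1\|_F^2\le4K$. Applying Lemma~\ref{lem:avg} to one variable at a time gives
\[
\log|P_0(x)|\le\E\log|P(\tilde h)|+2N|w|^2.
\]
By \eqref{eq:amgm} and Jensen's inequality,
\begin{equation}\label{eq:u2}
u(x)\le\frac\ell2+\frac{16NR}{pb}\qquad(|x|\le R).
\end{equation}

(Step 3: Decay of the singular values) We claim that $u\le36$ on the disc $|x|\le\rho$, for
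\[
\rho=\frac{bp^2}{N^2}\qquad\text{and, if }K<\infty,\text{ also for}\qquad\rho=\frac{bp}{N\ell}.
\]
The first case follows from \eqref{eq:u1}, and so does the second when $p>N/(2\ell)$. If $p\le N/(2\ell)$, take $R=\ell pb/N\le b/2$. The subharmonic function $y\mapsto u(y^2)$ is at most $\log3$ on $[-\sqrt R,\sqrt R]$, and at most $17\ell$ on $|y|=\sqrt R$ by \eqref{eq:u2}. For $|y|^2\le\rho=R/\ell^2$, inequality \eqref{eq:two} gives $u(y^2)\le\log3+34$. This proves the claim.

If $\rho\ge1$, the maximum principle for $P_0(x)/x^p$ gives $u(1)\le36-\log\rho$. For $\rho<1$ the same bound follows from $u(1)\le\log3$. Therefore
\[
\sqrt p\,\sigma_p\lesssim\min\Big\{1,\frac{N^2}{\kappa p^2},\frac{N\log K}{\kappa p}\Big\}\le\frac{N}{\tau_Kp}.
\]

(Step 4: Conclusion) For real $p_0>0$, it follows that $\sum_{p>p_0}\sigma_p^2\lesssim(N/\tau_K)^2p_0^{-2}$. Choose $p_0\asymp N/\tau_K$ so that this tail is at most $1/72$. By \eqref{eq:delta} and the Cauchy--Schwarz inequality,
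\[
\frac1{72^2}\le\Big(\sum_{p\le p_0}\sigma_p^2\Big)^2\le p_0\|\Delta\|_4^4\le\frac{16p_0\epsilon^2}d.
\]
Hence $N\gtrsim\tau_Kd/\epsilon^2$.\qed

\subsection{Proof of Theorem~\ref{thm:parallel}}
(Step 1: The number of chains) Since $\operatorname{rank}\Psi_1\le n$, Lemma~\ref{lem:gauss}(a) gives $0.81\le s(1)^2\le n\|\Psi_1\|_4^4\le n\epsilon^2/d$.

(Step 2: Growth of $s$) Corresponding iterates of different copies are equivalent, so $T\le L$ and $\deg s\le2L$. By \eqref{eq:bw},
\begin{equation}\label{eq:s1}
|s(1+x)|\le1.1\exp\big(4L\sqrt{|x|/b}\big)\qquad(x\in\bbC).
\end{equation}
For $K<\infty$ and $|x|\le R\le b/2$, apply the Cauchy--Schwarz inequality to \eqref{eq:fourier} and use \eqref{eq:parseval}. With $w$ as before,
\begin{equation}\label{eq:s2}
|s(1+x)|\le\|\Psi_{1+x}\|_F^2\le K(1+|w|^2)^T\le K\exp(8LR/b).
\end{equation}
We keep the notation $\ell=\log(4K)\ge2$.

(Step 3: Small $\epsilon$) Suppose that $\epsilon\le10^{-3}$. The function
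\[
Q(y)=\frac{1-(1+y^2)s(1+y^2)}{(y+\mathrm i)^2}
\]
is holomorphic near the closed upper half-plane, where $|Q(y)|\le1+|s(1+y^2)|$. It satisfies $|Q(\mathrm i)|=1/4$, and $|Q|\le\epsilon$ on $[-\sqrt b,\sqrt b]$.

Apply \eqref{eq:two} to $\log|Q|$ at $y=\mathrm i$ with radius $\sqrt3$, so that $\omega\le2/3$. By \eqref{eq:s1},
\[
-\log4\le\tfrac13\log\epsilon+\tfrac23\big(\log3+4L\sqrt{3/b}\big).
\]
Thus $L\gtrsim\sqrt\kappa\log(1/(576\epsilon))\gtrsim\sqrt\kappa\log(1/\epsilon)$. This suffices unless $32\ell^2\le b$. In that case use radius $4\ell$, so that $\omega\le1/(2\ell)\le1/4$. By \eqref{eq:s2} with $R=16\ell^2$,
\[
-\log4\le\tfrac34\log\epsilon+\tfrac12+64L\ell/b.
\]
Hence $L\gtrsim(\kappa/\ell)\log(1/\epsilon)$.

(Step 4: Moderate $\epsilon$) For $10^{-3}<\epsilon\le1/10$ we need only $L\gtrsim\tau_K$. Since $s(1)-s(2)\ge0.3$, Cauchy's estimate gives a point $x_0$ with $|x_0|\le100$ and $|s(1+x_0)|\ge1.1e$. Then \eqref{eq:s1} gives $L\gtrsim\sqrt\kappa$, which suffices unless $R:=1600\ell^2\le b/2$. In that case apply \eqref{eq:two} to $\log|s(1+y^2)|$ with radius $40\ell$, at a square root of $x_0$. By \eqref{eq:s2}, we get $1\le(\ell+8LR/b)/(2\ell)$, and so $L\gtrsim\kappa/\ell$. This proves (a).

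(Step 5: Proof of (b)) The chain \eqref{eq:lm} is ULA driven by $((Z_i+Z_{i-1})/2)_i$, which is a linear contraction of $Z$. The map $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta)$-Lipschitz. So each iterate has squared Lipschitz constant at most $2\eta\sum_k(1-\eta)^{2k}\le2$ in $Z$, and $2$-boundedness follows as for ULA. Young's convolution inequality gives $\|\Phi_\lambda\|^2\le2\kappa$. With $z=1-\lambda/\kappa$, summing a geometric series gives the variance of the $i$th scalar iterate:
\[
\frac1\lambda\Big(1-\frac{1+z}2\,z^{2(i-1)}\Big).
\]
For a single chain without burn-in, therefore,
\[
0\le1/\lambda-s(\lambda)\le3\kappa/N,\qquad\|\Psi_\lambda\|^2\le2\kappa/N.
\]
For the parallel version,
\[
0\le1/\lambda-s(\lambda)\le e^{-2(L-1)/\kappa}+1/n,\qquad\|\Psi_\lambda\|^2\le1/n.
\]
Lemma~\ref{lem:gauss}(b) completes the proof.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}
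For each integer $1\le q\le\sqrt\kappa$, we construct an $\epsilon$-accurate, $e^{c_1q}$-bounded estimator with $N\lesssim\kappa d/(q\epsilon^2)$, where $c_1$ is absolute. This suffices. If $\log K\ge c_1$, take $q=\lfloor\min\{\sqrt\kappa,c_1^{-1}\log K\}\rfloor$, and otherwise use Theorem~\ref{thm:parallel}(b).

(Step 1: Runs of gradient descent) A \emph{run} is the sequence $G_0=Z$, $G_{i+1}=G_i-\nabla f(G_i)/\kappa$. For a real polynomial $P(z)=\sum_ia_iz^i$, put
\[
O_P=\sum_ia_iG_i,\qquad\|P\|_*=\sum_i|a_i|(1-1/\kappa)^i.
\]
At curvature $\lambda$ we have $O_P=P(z)Z$, where $z=1-\lambda/\kappa\in[0,1-1/\kappa]$. For even $f$ in any dimension, $O_P$ is an odd $\|P\|_*$-Lipschitz function of $Z$. Hence $\E O_PO_P^\top\preceq\|P\|_*^2I$.

To a sum of squares $S=\sum_aP_a^2$ attach the statistic $\sum_aO_{P_a}O_{P_a}^\top$ and the \emph{weight} $\sum_a\|P_a\|_*^2$. The weight bounds the expectation of the statistic on even potentials, and it is submultiplicative.

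(Step 2: Writing $1/\lambda$ as a sum of squares) Let $\mathsf T_i,\mathsf U_i$ be the Chebyshev polynomials of the two kinds. For $k\ge0$ define
\[
q_k=\lceil0.9^kq\rceil,\qquad j_k=\lceil8\kappa/q_k^2\rceil,\qquad R_k(z)=\frac1{q_k}\sum_{i=1}^{q_k}\mathsf T_i(z^{j_k})^2.
\]
We claim that $R_k\le3/4$ on $[0,1-1/\kappa]$. Write $z^{j_k}=\cos\vartheta$, so that $\cos^2\vartheta\le e^{-16/q_k^2}$. For $q_k\le2$, this gives $R_k\le(1+e^{-4})/2$. For $q_k\ge3$, it gives $q_k\sin\vartheta\ge2$, and then $R_k\le\frac12+(2q_k\sin\vartheta)^{-1}\le3/4$.

The identity $1-\mathsf T_i(x)^2=(1-x^2)\mathsf U_{i-1}(x)^2$ shows that
\[
Q_k(z):=\frac{1-R_k(z)}{1-z^2}=\Big(\sum_{l=0}^{j_k-1}z^{2l}\Big)\frac1{q_k}\sum_{i=1}^{q_k}\mathsf U_{i-1}(z^{j_k})^2
\]
is a sum of squares. So is
\[
S_k(z)=\frac{\mathbf 1_{\{k=0\}}}{2\kappa}+\frac{(1+z)^2}{2\kappa}\,R_0(z)\cdots R_{k-1}(z)\,Q_k(z).
\]
Since $\frac1\lambda=\frac1{2\kappa}+\frac{(1+z)^2}{2\kappa(1-z^2)}\le1$, telescoping gives
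\begin{equation}\label{eq:tele}
0\le S_k\le(3/4)^k,\qquad0\le\frac1\lambda-\sum_{k<k_0}S_k\le(3/4)^{k_0}.
\end{equation}

(Step 3: Accuracy and cost) Let $k_0$ be the least integer with $(3/4)^{k_0}\le\epsilon/2$, and let $n=\lceil d/(c_0\epsilon^2)\rceil$, where we may assume $c_0\le1$. For each $k<k_0$, average the statistic of $S_k$ over $n_k=\lceil n(3/4)^k\rceil$ runs, with all runs independent. Let $\hat\Sigma$ be the sum of these averages. This is a quadratic estimator on a scheme satisfying Assumption~\ref{asmp}.

The matrix $\Psi_\lambda$ has one column for each run. The columns have disjoint supports and squared norms $S_k(z)/n_k\le1/n$. By \eqref{eq:tele} and Lemma~\ref{lem:gauss}(b), the estimator is $\epsilon$-accurate.

Since $q_ij_i\le9\kappa/q_i$, a run at level $k$ has length at most $2+\sum_{i\le k}q_ij_i\lesssim(\kappa/q)(10/9)^k$. Also $n_k\le2n(3/4)^k$ for $k<k_0$. Hence
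\[
N\lesssim\frac{n\kappa}q\sum_{k\ge0}(5/6)^k\lesssim\frac{\kappa d}{q\epsilon^2}.
\]

(Step 4: Boundedness) By the three-term recurrence, the absolute values of the coefficients of $\mathsf T_i$, and those of $\mathsf U_i$, sum to at most $3^i$. So $Q_k$ has weight at most $9^q\kappa$, and $R_k$ has weight at most $9^{q_k}$. When $q_k=1$, the weight of $R_k=(z^{j_k})^2$ is at most $e^{-16}$. The values $q_k\ge2$ sum to at most $20q$, so there are at most $10q$ of them. Therefore the weights of all the $S_k$ sum to at most
\[
1+2\cdot9^{21q}(10q+2)\le e^{c_1q}.
\]
This bounds $\|\E\hat\Sigma\|$ for every even potential in every dimension.\qed

\end{document}
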